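# Dimension-free confidence intervals for tail dependence under unknown margins

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Rank-based estimators of tail dependence estimate one quantile per coordinate, and in high dimensions the errors accumulate. We show that valid inference is nevertheless possible without reference to the dimension. The observations are iid, with finitely or countably many coordinates, unknown continuous margins and an arbitrary copula. For any monotone extreme event, such as the failure of all, one, or a given number of the coordinates, a randomized sample split yields two counts which enclose the usual rank count. The upper tail of the smaller count and the lower tail of the larger are bounded, in the stop-loss sense, by one explicit mixed Poisson law. This gives finite-sample confidence intervals for the probability of the event at any fixed level, with no further assumption. Given a bound on the pre-asymptotic bias, it also gives intervals for the limiting coefficient. When that bias is small and $k$ extremes per coordinate are used, the length in dimension $d$ is of order at most $\sqrt{(\log d)/k}$, for $\log d=o(k)$ and suitable tuning. No valid procedure improves this order in the worst case.

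*Keywords:* Tail copula, Tail dependence coefficient, Ranks, High dimension, Convex order, Decoupling, Confidence interval.

## 1. Introduction

The events which threaten a large portfolio involve many positions at once. A risk manager may ask how likely it is that a whole sector crashes, or that a tenth of several thousand obligors default together. The marginal distributions are seldom known, so such probabilities are estimated from ranks. To act on the estimate, one must know how far it can be trusted.

Schmidt and Stadtmüller (2006) proved asymptotic normality of the empirical tail copula in fixed dimension, under smoothness and second order conditions. Their limiting variance contains unknown derivatives, and their confidence intervals borrow it from a fitted Pareto copula. Related limit theorems are due to Huang (1992) and Einmahl, Krajina and Segers (2012). Bücher and Dette (2013) justified a multiplier bootstrap. Bücher, Segers and Volgushev (2014) treated nondifferentiable models, and Einmahl and Segers (2021) treated random fields under regularity and entropy conditions.

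The available finite-sample results deteriorate with the dimension $d$. This applies to the concentration inequalities of Goix, Sabourin and Clémençon (2015) and Clémençon et al. (2023). It also applies to the linearizations of Bücher, Choi, Effertz and Volgushev (2026), which need smooth derivatives and contain a term $d/\sqrt k$. These authors reach high dimensions by treating many low-dimensional margins simultaneously.

The present paper treats events which involve all coordinates. We attach to each observation one set of coordinates which could certify that the event occurred, and another which could certify that it did not. Both are selected with a separate part of the sample. Our main result, Theorem 1, bounds the resulting counts by the law that would arise if only *one* quantile had been estimated, from independent data. The bound holds for every copula, every sample size and every threshold. The dimension can affect the length of the resulting intervals, but it never affects their validity.

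Several ingredients come from elsewhere. Path and cut sets belong to reliability theory (Barlow and Proschan (1975)). Enclosing an optimum between in-sample and out-of-sample values is familiar in stochastic programming (Mak, Morton and Wood (1999)). Kim and Ramdas (2024) use sample splitting for dimension-free inference in other problems. Our Lemma 2 is the classical comonotone bound (cf. Meilijson and Nádas (1979)). We combine these ideas with a decoupling inequality, which allows the same observations to be counted and to determine the ranks.

Sections 2 and 3 define the events and the estimators. Section 4 contains the finite-sample bounds and Section 5 the confidence intervals. Their length is studied in Section 6. Section 7 covers general arguments and conditional tail copulae. Two comparison lemmas are proved in the Appendix.

## 2. Tail copulae and monotone extreme events

Let $T$ be a finite or countable set of *sites*. Let $X=(X_j)_{j\in T}$ have continuous marginal distribution functions $F_j$, and put $U_j=F_j(X_j)$. Nothing is assumed about the joint law. We consider lower tails; upper tails are obtained by changing signs. Site $j$ *fails at level* $s$ if $U_j\le s$.

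**Definition 1 (Monotone system).** A *system* is a Borel family $\mathcal A$ of subsets of $T$ which is closed under taking supersets, contains $T$ and does not contain $\emptyset$. Its members are called *path sets*. A set $Q$ is a *cut set* if $T\setminus Q\notin\mathcal A$. The *failure level* and its distribution function are

$$M=M(X):=\inf\{s\ge0:\{j:U_j\le s\}\in\mathcal A\},\qquad G(s):=\mathbb P(M\le s).\tag{2.1}$$

The *tail coefficient* of the system is $\theta:=\lim_{s\downarrow0}G(s)/s$, if the limit exists.

For finite $T$, $G(s)$ is exactly the probability that the sites failing at level $s$ form a path set. In general, every path set $P$ meets every cut set $Q$, and

$$\inf_{j\in Q}U_j\le M\le\sup_{j\in P}U_j.\tag{2.2}$$

**Examples.** Let $T=\{1,\dots,d\}$ and let $C$ be the copula of $X$.

i) If $\mathcal A=\{T\}$, then $G(s)=C(s,\dots,s)$. Here $\theta$ is the tail-dependence coefficient, that is, the value at $(1,\dots,1)$ of the tail copula $\Lambda_L(w)=\lim_{s\downarrow0}C(sw)/s$.

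ii) If $\mathcal A$ consists of all nonempty sets, then $\theta$ is the extremal coefficient.

iii) If $\mathcal A=\{P:\sum_{j\in P}v_j\ge c\}$ with exposures $v_j\ge0$ and $0<c\le\sum_jv_j$, then $G(s)$ is the probability of a credit loss of at least $c$ when each obligor defaults with probability $s$.

Throughout, $\Gamma_k$ denotes a gamma variable with shape $k$ and unit scale. We write $\mathrm{Po}(Y)$ for a variable which, given $Y$, is Poisson with mean $Y$. In particular

$$\mathrm{NB}_\theta:=\mathrm{Po}(\theta\Gamma_k)$$

is negative binomial with mean $k\theta$ and variance $k\theta(1+\theta)$.

## 3. Nonparametric estimators

Suppose that $m$ iid copies of $X$ are observed. The first $m_0$ form the *training sample*. Fix $\nu>0$ and draw $K\sim\mathrm{Po}(\nu)$ independently of the data. The next $K$ observations form the *test sample*. One takes $\nu$ a few multiples of $\sqrt m$ below $m-m_0$, so that few observations are lost and $K\le m-m_0$ with high probability.

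**Definition 2 (Certificates).** *Certificates* are measurable maps which assign to every $x\in\mathbb R^T$ a path set $P(x)$ and a cut set $Q(x)$. They may depend on the training sample in any measurable way.

Our validity results hold for all certificates. The following choice will give short intervals. Let $\hat F_j$ be the empirical distribution functions of the training sample. Let $z(x)$ be the smallest $z\in\{0,1/m_0,\dots,1\}$ such that $\{j:\hat F_j(x_j)\le z\}\in\mathcal A$, and put

$$P(x)=\{j:\hat F_j(x_j)\le z(x)\},\qquad Q(x)=\{j:\hat F_j(x_j)\ge z(x)\}.\tag{3.3}$$

Fix an integer $k\ge1$. A test observation is *extreme at site $j$* if fewer than $k$ other test observations have a smaller $j$th coordinate. The usual estimator of $\theta$ is $N/k$, where $N$ counts the test observations whose extreme sites form a path set. We introduce

$$\begin{aligned}N^-&:=\#\{\text{test observations }x\text{ extreme at every site of }P(x)\},\\ N^+&:=\#\{\text{test observations }x\text{ extreme at some site of }Q(x)\}.\end{aligned}\tag{3.4}$$

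Clearly $N^-\le N\le N^+$. If $K>m-m_0$, we set $N^-=0$ and $N^+=\infty$.

For $\mathcal A=\{T\}$ we have $N^-=N$, and $N/k$ is the empirical tail-dependence coefficient of the test sample. The count $N^+$ based on (3.3) then inspects each observation only at the sites where the training sample finds it least extreme.

## 4. Finite-sample bounds

**THEOREM 1 (Dimension-free comparison).** *Let $X$ have continuous margins. Fix any system, any certificates, $\nu>0$ and $k\ge1$, and put*

$$W:=\mathrm{Po}\big(\nu\,G(\Gamma_k/\nu)\big).$$

*Then, for every real $y$,*

$$\mathbb E(N^--y)_+\le\mathbb E(W-y)_+\qquad\text{and}\qquad\mathbb E(y-N^+)_+\le\mathbb E(y-W)_+.\tag{4.5}$$

The law of $W$ involves the distribution of $X$ only through the univariate function $G$, which is the object of inference.

PROOF. Condition on the training sample. Extend the data to an infinite iid sequence and define the counts by (3.4) for every value of $K$. It suffices to treat these counts, since our convention for $K>m-m_0$ only decreases $N^-$ and increases $N^+$. The test sample is now a Poisson process $\omega$ on $\mathbb R^T$, whose intensity $\mu$ is $\nu$ times the law of $X$.

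For $x\in\mathbb R^T$, let $n_j(x,\omega)$ be the number of points of $\omega$ whose $j$th coordinate is smaller than $x_j$. Put

$$\begin{aligned}h^-(x,\omega)&=\mathbf 1\{n_j(x,\omega)<k\text{ for all }j\in P(x)\},\\ h^+(x,\omega)&=\mathbf 1\{n_j(x,\omega)<k\text{ for some }j\in Q(x)\}.\end{aligned}$$

i) **(Decoupling)** We have $N^\pm=\sum_{x\in\omega}h^\pm(x,\omega-\delta_x)$, and neither function increases when a point is added to $\omega$. Lemma 1 therefore gives, for every convex Lipschitz function $\varphi$,

$$\mathbb E\varphi(N^\pm)\le\mathbb E\psi(Y^\pm),\qquad Y^\pm:=\int h^\pm(x,\omega)\,\mu(dx),\quad\psi(z):=\mathbb E\varphi(\mathrm{Po}(z)).\tag{4.6}$$

The first two derivatives of $\psi$ are Poisson expectations of the first two differences of $\varphi$. Hence $\psi$ is convex, and it inherits the monotonicity and the Lipschitz constant of $\varphi$.

ii) **(Reduction to one quantile)** The variable $n_j(x,\omega)$ is Poisson with mean $\nu F_j(x_j)$, so

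$$\mathbb P(n_j(x,\omega)<k)=\mathbb P(\Gamma_k>\nu F_j(x_j)).\tag{4.7}$$

By (2.2) and the continuity of the gamma distribution,

$$\begin{aligned}\mathbb Eh^-(x,\omega)&\le\inf_{j\in P(x)}\mathbb P(\Gamma_k>\nu F_j(x_j))\le\mathbb P(\Gamma_k>\nu M(x)),\\ \mathbb Eh^+(x,\omega)&\ge\sup_{j\in Q(x)}\mathbb P(\Gamma_k>\nu F_j(x_j))\ge\mathbb P(\Gamma_k>\nu M(x)).\end{aligned}$$

Put $Y^*=\mu\{x:\nu M(x)<\Gamma_k\}$, which equals $\nu G(\Gamma_k/\nu)$ almost surely. By Lemma 2, $\mathbb E\psi(Y^-)\le\mathbb E\psi(Y^*)$ if $\psi$ is nondecreasing, and $\mathbb E\psi(Y^+)\le\mathbb E\psi(Y^*)$ if $\psi$ is nonincreasing. Since $\mathbb E\psi(Y^*)=\mathbb E\varphi(W)$, the choices $\varphi=(\cdot-y)_+$ and $\varphi=(y-\cdot)_+$ in (4.6) prove (4.5). $\square$

If $G(s)=\theta s$ near zero, then $W$ tends in law to $\mathrm{NB}_\theta$ as $\nu\to\infty$. This limit is attained by the counts themselves, so no less dispersed reference law is possible in general.

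**Example (Sharpness).** Take sites $1,\dots,r,1',\dots,r'$, and let the path sets be those containing some pair $\{j,j'\}$. Let $Z$ be uniform on $(0,1)$. Independently, let $J=0$ with probability $1-\rho$, and $J=j$ with probability $\rho/r$ for $1\le j\le r$, where $0<\rho<1$. Put

$$X_j=\begin{cases}Z,&J\in\{0,j\},\\1+Z,&\text{otherwise,}\end{cases}\qquad X_{j'}=\begin{cases}Z,&J=j,\\2-Z,&\text{otherwise.}\end{cases}$$

Let $c=1-\rho+\rho/r$. At a level $s<c/2$, the system fails exactly when $J\ge1$ and $cZ\le s$. Hence $G(s)=\rho s/c$.

Choose $P=\{J,J'\}$ if $J\ge1$, and $P=\{1,1'\}$ otherwise. Choose $Q=\{1',\dots,r'\}$ if $J=0$ and $Z<1/2$, and $Q=\{1,\dots,r\}$ otherwise. Suppose that each half of $(0,1)$ contains at least $k$ test values of $Z$ with label $0$. Then $N^-$ and $N^+$ both count the observations with $J\ge1$ which are preceded, in the order of $Z$, by fewer than $k$ observations with label $0$ or $J$. For fixed $k$ and $r,\nu\to\infty$, this count tends in law to $\mathrm{NB}_\theta$ with $\theta=\rho/(1-\rho)=\lim\rho/c$.

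For the tail-dependence coefficient itself, a binomial law can be used and the test sample size need not be random.

**THEOREM 2 (Binomial comparison).** *Let $T=\{1,\dots,d\}$ and $\mathcal A=\{T\}$. Let the test sample have fixed size $n>k$, and use any certificates. Then (4.5) holds with $W$ replaced by $B$, where $\xi\sim\mathrm{Beta}(k+1,n-k)$ and, given $\xi$,*

$$B\sim\mathrm{Bin}\big(k,\,C(\xi,\dots,\xi)/\xi\big).$$

The limiting case $k=1$ of the first inequality corresponds to the bound on extremal concurrence probabilities in Dombry, Ribatet and Stoev (2018).

PROOF. Condition on the training sample. The variable $M=\max_jU_j$ has a continuous law. Order the test observations so that $M_{(1)}<\dots<M_{(n)}$, and let $R_i(j)$ be the number of them with $U_j\le M_{(i)}$.

The first $i$ observations are all counted by $R_i(j)$. Given the $i$th observation, with $M_{(i)}=s$, the later ones form an iid sample from the law of $X$ given $M>s$. Thus, conditionally,

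$$R_i(j)-i\sim\mathrm{Bin}\Big(n-i,\frac{s-G(s)}{1-G(s)}\Big),\tag{4.8}$$

and this law does not depend on $j$.

Let $\xi$ be the $(k+1)$th smallest value of $U_1$, and put $B=\#\{i:M_{(i)}<\xi\}$. Given $\xi$, the $k$ observations with $U_1<\xi$ form an iid sample from the corresponding conditional law. Hence $B$ has the stated distribution. Moreover $\{B\ge i\}=\{R_i(1)\le k\}$.

Now let $J_i$ be any site determined by the $i$th observation. Put $E_i=\{R_i(J_i)\le k\}$, with $E_i=\emptyset$ for $i>n$. By (4.8), $\mathbb P(E_i)=\mathbb P(B\ge i)$. For $S=\sum_i\mathbf 1_{E_i}$ and integers $y\ge0$ we obtain

$$\mathbb E(S-y)_+\le\sum_{i>y}\mathbb P(E_i)=\mathbb E(B-y)_+,\qquad\mathbb E(y-S)_+\le\sum_{i\le y}\mathbb P(E_i^c)=\mathbb E(y-B)_+.$$

By piecewise linearity these inequalities hold for all real $y$.

If $J_i$ is a site at which the maximum $M_{(i)}$ is attained, then $R_i(J_i)$ is the rank of the observation at that site, so $N^-\le S$. If instead $J_i$ is the first site of its cut set, then $R_i(J_i)$ is at least the rank at that site, so $N^+\ge S$. $\square$

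## 5. Confidence intervals

Stop-loss bounds yield confidence limits once quantiles are replaced by expected shortfalls. For $0<\alpha<1/2$ put (cf. Rockafellar and Uryasev (2000))

$$\mathrm{ES}_\alpha(V):=\inf_y\{y+\alpha^{-1}\mathbb E(V-y)_+\}.$$

Markov's inequality shows that

$$\mathbb E(V-y)_+\le\mathbb E(V'-y)_++\eta\ \text{ for all }y\quad\Longrightarrow\quad\mathbb P\big(V>\mathrm{ES}_\alpha(V')+\eta/\alpha\big)\le\alpha.\tag{5.9}$$

Fix $t\in[k/\nu,1]$ and put $\eta=\nu\,\mathbb P(\Gamma_k>\nu t)$. For $t=2k/\nu$ we have $\eta\le\nu(2/e)^k$, which is below $10^{-9}$ when $\nu=2000$ and $k=100$. Define

$$\begin{aligned}\underline\theta&:=\inf\{\vartheta\ge0:\ \mathrm{ES}_\alpha(\mathrm{NB}_\vartheta)+\eta/\alpha\ge N^-\},\\ \overline\theta&:=\sup\{\vartheta\ge0:\ \mathrm{ES}_\alpha(-\mathrm{NB}_\vartheta)+\eta/\alpha\ge-N^+\}.\end{aligned}\tag{5.10}$$

**COROLLARY 1 (Limits for the tail coefficient).** *If $\theta_-s\le G(s)\le\theta_+s$ for $0<s\le t$, where $\theta_-\ge0$, then*

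$$\mathbb P(\underline\theta>\theta_+)\le\alpha\qquad\text{and}\qquad\mathbb P(\overline\theta<\theta_-)\le\alpha.$$

*In particular, if $|G(s)/s-\theta|\le\varepsilon$ on $(0,t]$, then $[\underline\theta-\varepsilon,\overline\theta+\varepsilon]$ contains $\theta$ with probability at least $1-2\alpha$.*

*In the setting of Theorem 2, the same holds with $\mathrm{Bin}(k,\vartheta)$, $\vartheta\in[0,1]$, in place of $\mathrm{NB}_\vartheta$ and with $\eta=k\,\mathbb P(\xi>t)$.*

PROOF. Let $Y^*=\nu G(\Gamma_k/\nu)$. Since $G\le1$, we have $\mathbb E(Y^*-\theta_+\Gamma_k)_+\le\eta$. Since $G$ is nondecreasing, $(\theta_-\Gamma_k-Y^*)_+\le\theta_-(\Gamma_k-\nu t)_+$.

For $x\ge k$, the logarithmic derivative of the gamma density on $[x,\infty)$ is at most $(k-1)/x-1\le-1/x$. Hence $\mathbb E(\Gamma_k-x)_+\le x\,\mathbb P(\Gamma_k>x)$. As $\theta_-t\le1$, it follows that $\mathbb E(\theta_-\Gamma_k-Y^*)_+\le\eta$.

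For stop-loss functions $\varphi$, the function $\psi$ in (4.6) is monotone and 1-Lipschitz. Theorem 1 therefore yields

$$\mathbb E(N^--y)_+\le\mathbb E(\mathrm{NB}_{\theta_+}-y)_++\eta,\qquad\mathbb E(y-N^+)_+\le\mathbb E(y-\mathrm{NB}_{\theta_-})_++\eta.$$

Now apply (5.9) to $N^-$ and to $-N^+$.

In the binomial case we may assume $\theta_+\le1$. On $\{\xi\le t\}$ the conditional success probability lies in $[\theta_-,\theta_+]$. On $\{\xi>t\}$ we use that the stop-loss transforms of two laws on $\{0,\dots,k\}$ differ by at most $k$. The same two inequalities follow from Theorem 2. $\square$

The allowance $\varepsilon$ serves only to pass from positive levels to the limit. At a fixed level no such input is needed.

**COROLLARY 2 (Limits at a fixed level).** *Fix $s\in(0,1)$. Compute $N^-$ with a threshold $k_1$ and $N^+$ with a threshold $k_2$. Put $\eta_1=\nu\mathbb P(\Gamma_{k_1}>\nu s)$ and $\eta_2=\nu\mathbb P(\Gamma_{k_2}<\nu s)$. For every distribution with continuous margins, the interval of all $p\in[0,1]$ satisfying*

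$$N^-\le\mathrm{ES}_\alpha(\mathrm{Po}(\nu p))+\eta_1/\alpha,\qquad-N^+\le\mathrm{ES}_\alpha(-\mathrm{Po}(\nu p))+\eta_2/\alpha$$

*contains $G(s)$ with probability at least $1-2\alpha$.*

PROOF. Argue as before, using $G(s)-\mathbf 1\{u<s\}\le G(u)\le G(s)+\mathbf 1\{u>s\}$. $\square$

If $\nu s/\log\nu\to\infty$, then $\eta_1,\eta_2\to0$ for the integers $k_1,k_2$ nearest to $\nu s\mp2\sqrt{\nu s\log\nu}$.

**Remark.** If $L$ thresholds are fixed in advance and $\alpha$ is replaced by $\alpha/L$, the limits hold simultaneously. One may then select among these thresholds by any rule, including a plateau search.

## 6. Length of the intervals

Put $s_0=k/\nu$ and $t=2s_0$. Let $\xi_j$ be the $k$th smallest test value of $U_j$, or $\infty$ if there is none. Let $\tilde F_j$ be the empirical distribution function of the training values of $U_j$. The marginal estimation error is

$$\Delta:=s_0^{-1}\sup_{j\in T}\max\Big\{|\xi_j-s_0|,\ \sup_{s\le t}|\tilde F_j(s)-s|\Big\}.$$

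The frequency of near ties at the boundary of the event is measured by

$$H(\delta):=s_0^{-1}\,\mathbb P\big(|M/s_0-1|\le\delta,\ \text{and }|U_j/s_0-1|\le\delta\text{ for at least two sites}\big).$$

Neither quantity is needed to compute the limits. Let $c_\alpha$ be the value of $\mathrm{ES}_\alpha$ for a standard normal variable.

**THEOREM 3 (Upper bounds).** *Use the certificates (3.3). Let $m\to\infty$, allowing $T$, $\mathcal A$ and the distribution to vary. Assume that $k\to\infty$, $t\le1/2$, $\eta=o(\sqrt k)$, $\liminf m_0/\nu>0$ and $\mathbb P(K>m-m_0)\to0$. Assume also that*

$$\sup_{0<s\le t}|G(s)/s-\theta|=O(k^{-1/2})$$

*for a fixed $\theta\in(0,\infty)$.*

*i) If $\Delta=O_P(\delta_m)$ with $\delta_m\to0$, then $\overline\theta-\underline\theta=O_P(k^{-1/2}+\delta_m)$.*

*ii) If $|T|=d\ge2$ and $\log d=o(k)$, one may take $\delta_m=\sqrt{(\log d)/k}$ in i).*

*iii) If, in the situation of i), $\sqrt k\,H(c\delta_m)\to0$ for every $c>0$, then*

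$$\sqrt k\,(\overline\theta-\underline\theta)\to2c_\alpha\sqrt{\theta(1+\theta)}\quad\text{in probability.}$$

PROOF. i) Suppose that $\Delta\le1/4$ and consider one test observation. Write $z$, $P$, $Q$ for its values in (3.3), and put $Z_j=\hat F_j(X_j)=\tilde F_j(U_j)$. For every site,

$$\min(U_j,t)\le Z_j+\Delta s_0,\qquad\text{and}\qquad Z_j\le U_j+\Delta s_0\ \text{ if }U_j\le t.\tag{6.11}$$

If $M<s_0(1-3\Delta)$, then $z\le s_0(1-2\Delta)$. Every $i\in P$ then satisfies $U_i\le s_0(1-\Delta)\le\xi_i$, so the observation is counted by $N^-$.

If the observation is counted by $N^+$, some $j\in Q$ satisfies $U_j\le s_0(1+\Delta)$. Then $z\le Z_j\le s_0(1+2\Delta)$, and so $U_i\le s_0(1+3\Delta)$ for every $i\in P$. By (2.2),

$$\#\{M<s_0(1-3\Delta)\}\le N^-\le N^+\le\#\{M\le s_0(1+3\Delta)\}.\tag{6.12}$$

The count $\#\{M\le s\}$ is a Poisson process in $s$ with mean $\nu G(s)$. By Doob's inequality and the assumption on $G$, it equals $\nu\theta s+O_P(\sqrt k)$ uniformly on $[0,t]$. Thus

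$$N^\pm=k\theta+O_P(\sqrt k+k\delta_m).\tag{6.13}$$

For any $V$ with finite variance, $\mathbb EV\le\mathrm{ES}_\alpha(V)\le\mathbb EV+\alpha^{-1}\sqrt{\operatorname{Var}V}$. Hence $\underline\theta$ and $\overline\theta$ lie within $O_P(k^{-1/2})$ of $N^-/k$ and $N^+/k$, respectively.

Further, $\mathrm{ES}_\alpha$ is Lipschitz for the $L^1$-Wasserstein distance, and $\mathrm{NB}_\vartheta$ is a sum of $k$ iid geometric variables. The central limit theorem gives

$$\mathrm{ES}_\alpha(\pm\mathrm{NB}_\vartheta)=\pm k\vartheta+(c_\alpha+o(1))\sqrt{k\vartheta(1+\vartheta)},$$

uniformly for $\vartheta$ near $\theta$. Consequently

$$\overline\theta-\underline\theta=\frac{N^+-N^-}{k}+(2c_\alpha+o_P(1))\sqrt{\frac{\theta(1+\theta)}{k}}.\tag{6.14}$$

Together with (6.13), this proves i).

ii) The process $(\tilde F_j(s)-s)/(1-s)$ is a martingale. Apply Doob's exponential inequality and the binomial Bernstein bound at $s=t$, and use the Poisson Bernstein bound for $\xi_j$. This shows that the $j$th term in the definition of $\Delta$ exceeds $\delta\le1$ with probability at most $4\exp(-c'k\delta^2)$. Here $c'>0$ depends only on a lower bound for $m_0/\nu$. Summation over $j$ proves ii).

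iii) Suppose again that $\Delta\le1/4$. An observation counted by $N^+$ but not by $N^-$ is extreme at some $j\in Q$ and not extreme at some $i\in P$. Thus $i\ne j$ and $Z_i\le Z_j$. By (6.11) and the argument for (6.12), each of $M$, $U_i$ and $U_j$ lies within $3\Delta s_0$ of $s_0$.

On $\{\Delta\le c\delta_m\}$, the difference $N^+-N^-$ is therefore bounded by a Poisson variable with mean $kH(3c\delta_m)=o(\sqrt k)$. Since $c$ is arbitrary, $N^+-N^-=o_P(\sqrt k)$, and (6.14) applies. $\square$

The condition in iii) holds if $H(\delta)=O(\delta^2)$ uniformly and $\log d=o(\sqrt k)$. It also holds for a fixed distribution in finite dimension if the bivariate tail copulae are differentiable at $(1,1)$ and are approached on $[0,2]^2$ with error $o(k^{-1/2})$. Indeed, their increments over a square of side $\delta$ around $(1,1)$ are then $o(\delta)$.

**Remark.** For the binomial limits and $0<\theta<1$, the same proof applies with $n$ in place of $\nu$ and $\theta(1-\theta)$ in place of $\theta(1+\theta)$. This permits a comparison with the bivariate asymptotic theory. By Euler's identity, the variance of Schmidt and Stadtmüller (2006) equals $(1-\theta)(\theta-2ab)$, where $a,b$ are the partial derivatives of $\Lambda_L$ at $(1,1)$ and $a+b=\theta$. Since $c_{0.025}\approx2.34$, our 95% interval is asymptotically at most $1.2/\sqrt{1-\theta/2}$ times as long as the normal interval with the true variance and the same $k$.

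With known margins, an interval of length $O(k^{-1/2})$ is available in every dimension. With unknown margins, the logarithm in Theorem 3 is unavoidable even in the absence of bias. The proof uses the standard method of a mixture of alternatives (cf. Tsybakov (2009)).

**THEOREM 4 (Lower bound).** *Let $0<\lambda<1$, $0<t\le1/4$, $d\ge2$ and $\log d\le4(1-\lambda)mt$. Consider all $d$-variate distributions with continuous margins for which $C(s,\dots,s)/s$ is constant on $(0,t]$. Let $I$ be any interval, based on $m$ observations and possibly randomized, which covers that constant with probability at least $1-\beta$ throughout this class. Then some member of the class with constant $\lambda$ satisfies*

$$\mathbb P\left(|I|\ge\frac\lambda4\sqrt{\frac{(1-\lambda)\log d}{mt}}\right)\ge1-2\beta-d^{-1/4}.$$

For $t=2k/\nu$ and $\nu$ of order $m$, this is the order in Theorem 3 ii).

PROOF. Put $\tau=2\lambda t$ and $q=2(1-\lambda)t\le1/2$. Let $q_1,\dots,q_{d-1}\in[q,1]$, and let $Z,Z_1,\dots,Z_d$ be independent and uniform on $(0,1)$. With probability $1/2$, set $X=(Z,\dots,Z)$. Otherwise set $X_d=1+Z_d$ and, independently for $j<d$, set $X_j=\tau Z_j$ with probability $q_j$ and $X_j=1+Z_j$ with probability $1-q_j$.

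For $j<d$ we have $F_j(x)=x(\tau+q_j)/(2\tau)$ on $[0,\tau]$, and $F_j(\tau)\ge t$. Also $F_d(x)=x/2$ on $[0,1]$. Only observations of the first kind can have $U_d\le t$. Hence

$$C(s,\dots,s)=s\min_{j<d}\frac{\tau}{\tau+q_j},\qquad s\le t.$$

Let $\mathbb P_0$ be the law of the sample when all $q_j=q$, so that the constant is $\lambda$. Define $h\in(0,1]$ by $h^2=\log d/(4(1-\lambda)mt)$. Let $\mathbb P_j$ be obtained by raising $q_j$ alone to $q(1+h)$. Under each $\mathbb P_j$ the constant is $\lambda'=\lambda/(1+(1-\lambda)h)$, and $\lambda-\lambda'\ge\lambda(1-\lambda)h/2$. This is the length in the statement.

Given the kinds of the observations, the likelihood ratios $L_j=d\mathbb P_j/d\mathbb P_0$ are independent under $\mathbb P_0$ with mean one. Moreover,

$$\mathbb E_0L_j^2=\Big(1+\frac{h^2q}{2(1-q)}\Big)^m\le e^{mh^2q}=\sqrt d.$$

Their average thus has variance at most $\sqrt d/(d-1)$. It follows that $\mathbb P_0$ and the average of the $\mathbb P_j$ are at total variation distance at most $d^{-1/4}$. Under $\mathbb P_0$, the interval therefore contains both $\lambda$ and $\lambda'$ with probability at least $1-2\beta-d^{-1/4}$. $\square$

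## 7. General arguments and conditional tail copulae

Attach a weight $w_j\ge1$ to each site, and replace $U_j\le s$ by $U_j\le w_js$ in (2.1). Give the test observations independent uniform marks. Call an observation extreme at $j$ if fewer than $k$ other test observations *with mark at most $1/w_j$* have a smaller $j$th coordinate.

**THEOREM 5 (Unequal levels).** *With these definitions, Theorem 1, Corollary 2 and the negative binomial part of Corollary 1 remain valid.*

PROOF. The marked test sample is a Poisson process, and $h^\pm$ still do not increase when a point is added. Relations (2.2) and (4.7) hold with $U_j/w_j$ and $F_j(x_j)/w_j$ in place of $U_j$ and $F_j(x_j)$. The proofs used nothing else. $\square$

By homogeneity, this covers the tail copula and the stable tail-dependence function at every argument in $(0,\infty)^d$. A coordinate may also be repeated, once for each rational weight $w\ge1$. The failing sites then determine $\max(U_j/s,1)$. Thus the theorem covers events for portfolios of capped standardized losses, such as $\sum_jv_j\min(s/U_j,1)\ge c$.

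Finally, for disjoint sets $I$ and $J$, the conditional tail copula $\Lambda_L^{I,J}(w)$ of Schmidt and Stadtmüller (2006) is the limit of $G_{I\cup J}(s)/G_J(s)$. Here $G_A(s)$ is the probability that all sites of $A$ fail at level $s$. If $G_J(s)>0$, applying Corollary 2 to numerator and denominator gives an interval for this ratio with coverage at least $1-4\alpha$. The conditioning variables need not be tail dependent.

## 8. Conclusion

Finite-sample inference on a monotone extreme event requires neither smoothness of the copula nor a bound on the number of unknown margins. The two counts in (3.4) can be calibrated by a single mixed Poisson law, and the observed difference between them shows how much the margins cost in the problem at hand.

Three limitations remain. The observations must be iid. Statements about the limiting coefficient need a bound on the bias. The intervals are also conservative by a constant factor, because they use expected shortfalls and a worst-case variance.

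## A. Appendix

### A.1. *Decoupling*

**LEMMA 1.** *Let $\omega$ be a Poisson process with finite intensity measure $\mu$. Let $h(x,\omega)\in\{0,1\}$ be measurable, with $h(x,\omega+\delta_{x'})\le h(x,\omega)$ for all $x,x',\omega$. Put $Y=\int h(x,\omega)\,\mu(dx)$. Then, for every convex Lipschitz function $\varphi$,*

$$\mathbb E\varphi\Big(\sum_{x\in\omega}h(x,\omega-\delta_x)\Big)\le\mathbb E\varphi(\mathrm{Po}(Y)).$$

PROOF. We use the perturbation formula for Poisson processes (cf. Last and Penrose (2018), Chapter 19). If $\zeta_r$ has intensity $r\mu$ and $f$ grows at most linearly in the number of points, then

$$\frac{d}{dr}\mathbb Ef(\zeta_r)=\int\mathbb E[f(\zeta_r+\delta_x)-f(\zeta_r)]\,\mu(dx).\tag{A.15}$$

This follows by conditioning on the number of points and differentiating the resulting series.

For $r\in[0,1]$, let $\omega_0,\omega_1,\omega_2$ be independent Poisson processes with intensities $r\mu$, $(1-r)\mu$ and $(1-r)\mu$. Put

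$$S_r=\sum_{x\in\omega_0}h(x,\omega_0+\omega_2-\delta_x)+\sum_{x\in\omega_1}h(x,\omega_0+\omega_2).$$

Then $S_1$ has the law of the sum in the statement, and $S_0$ has the law of $\mathrm{Po}(Y)$.

Fix $x$ and write $b=h(x,\omega_0+\omega_2)$. Adding $x$ to $\omega_1$ changes $S_r$ to $S_r+b$. Adding it to $\omega_2$ changes $S_r$ to some $S'\le S_r$. Adding it to $\omega_0$ changes $S_r$ to $S'+b$. By (A.15),

$$\frac d{dr}\mathbb E\varphi(S_r)=\int\mathbb E\big[\{\varphi(S'+b)-\varphi(S')\}-\{\varphi(S_r+b)-\varphi(S_r)\}\big]\,\mu(dx).$$

The integrand is nonpositive because $\varphi$ is convex and $S'\le S_r$. $\square$

### A.2. *Comparison with nested events*

**LEMMA 2.** *Let $\mu$ have total mass $\nu$, let $M$ be measurable with values in $[0,1]$, and let $(A_x)$ be a jointly measurable family of events. Put $D_x=\{\Gamma_k>\nu M(x)\}$, $Y=\int\mathbf 1_{A_x}\mu(dx)$ and $Y^*=\int\mathbf 1_{D_x}\mu(dx)$. For convex Lipschitz $\psi$, the inequality $\mathbb E\psi(Y)\le\mathbb E\psi(Y^*)$ holds in each of the following cases:*

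*i) $\psi$ is nondecreasing and $\mathbb P(A_x)\le\mathbb P(D_x)$ for all $x$;*

*ii) $\psi$ is nonincreasing and $\mathbb P(A_x)\ge\mathbb P(D_x)$ for all $x$.*

PROOF. On $[0,\nu]$, such a function is a constant plus a positive mixture of the functions $(\cdot-y)_+$ in case i), or $(y-\cdot)_+$ in case ii), with $y\in[0,\nu]$. Fix such a $y$. Choose $c$ and a function $e$ with values in $[0,1]$ such that $e=1$ on $\{M<c\}$, $e=0$ on $\{M>c\}$ and $\int e\,d\mu=y$. Then

$$Y-y=\int(1-e(x))\mathbf 1_{A_x}\,\mu(dx)-\int e(x)\mathbf 1_{A_x^c}\,\mu(dx).$$

Hence $(Y-y)_+$ is at most the first integral and $(y-Y)_+$ is at most the second. For the events $D_x$ both bounds are equalities, because the second integral vanishes when $\Gamma_k>\nu c$ and the first vanishes otherwise. Taking expectations completes the proof. $\square$
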